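# An approximation scheme for elastic image matching and its computation by convolutional neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elastic image matching asks for the warp of bounded distortion that best aligns a template with an image. It is the two-dimensional counterpart of dynamic time warping, and it is NP-hard. We show that it admits an approximation scheme. For arbitrary images with $N$ pixels, the optimal matching cost can be reached up to any fixed additive error in time $N^{2+o(1)}$, provided the distortion bound may be exceeded by an arbitrarily small fixed amount. The approximate cost is computed by a convolutional neural network with $O(\log N)$ layers and $N^{1+o(1)}$ nonzero weights. Consequently, templates under arbitrary Lipschitz deformations can be learned in polynomial time from a number of examples that does not depend on the resolution. For general matching costs both relaxations are necessary: the additive error unless P = NP, and the excess distortion unless the exponential time hypothesis fails.

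*AMS classification:* Primary 68T10; secondary 68W25, 68Q32, 62H30.

*Key words and phrases:* Approximation scheme, convolutional neural networks, deformable templates, elastic matching, image classification.

## 1 Introduction

Two images of the same object rarely agree pixel by pixel, but they often agree after one of them has been warped. Classifying an image by its best alignment with a template is one of the oldest methods of pattern recognition, see Fischler and Elschlager (1973), Uchida and Sakoe (2005) and Keysers et al. (2007).

For sequences, dynamic programming finds the best alignment in quadratic time. For images, the algorithms of Levin and Pieraccini (1992) and Uchida and Sakoe (1998) take exponential time, and Keysers and Unger (2003) proved the problem NP-complete. To our knowledge, it has remained open whether the optimum can be approximated in polynomial time for arbitrary images.

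The same obstacle appears in the theory of convolutional neural networks (CNNs). A network that becomes invariant by pooling over sampled transformations has a size exponential in the dimension of the transformation family, cf. Buchanan et al. (2022). For elastic warps this dimension is proportional to the number of pixels. In this article we remove the exponential cost, for algorithms and for networks.

### 1.1 Elastic image matching

Let $\lambda=2^l$ with $l\in\mathbb N$ be the resolution, and let $G=\{0,\dots,\lambda-1\}^2$ be the set of pixels. A *warp* is a map $\tau:G\to\mathbb R^2$. It matches the template pixel $p$ with the image pixel $\lfloor\tau(p)\rfloor$. Its *distortion* is the Lipschitz constant of its displacement,
$$
\operatorname{dis}(\tau)=\sup_{p\ne p'}\frac{\|\tau(p)-\tau(p')-(p-p')\|_\infty}{\|p-p'\|_1}.
$$
A *cost table* is a function $c:G\times\mathbb Z^2\to[0,1]$ such that each $c(p,\cdot)$ is constant outside $G$. For $\kappa>0$ we set
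$$
c(\tau)=\frac1{\lambda^2}\sum_{p\in G}c\big(p,\lfloor\tau(p)\rfloor\big),\qquad
d_\kappa(c)=\min\{c(\tau):\operatorname{dis}(\tau)\le\kappa\}.
\tag{1}
$$
The main example is $c(p,v)=|x_v-t_p|$ for an image $x\in[0,1]^G$, extended by zero, and a template $t\in[0,1]^G$. In this case we write $d_\kappa(x,t)$.

If $\operatorname{dis}(\tau)\le1$, then also $\operatorname{dis}(\lfloor\tau\rfloor)\le1$. So for $\kappa=1$ we minimize over integer warps in which a step along an axis moves the target by $0$, $1$ or $2$ along that axis and by at most $1$ across it. These are the monotonicity and continuity constraints of Uchida and Sakoe (1998). We do not pin the border of the image, so translations are free.

If the images vary slowly on the scale of the whole picture, a coarse net of warps approximates (1). We make no such assumption, and the images may have detail at the pixel scale everywhere. There are then $\exp(\Omega(\lambda^2))$ essentially different warps.

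### 1.2 Main results

Fix $\kappa,\epsilon,\delta>0$. We give a deterministic algorithm which finds, in time $\lambda^{4+o(1)}$, a warp with
$$
\operatorname{dis}(\tau)\le\kappa+\delta\qquad\text{and}\qquad c(\tau)\le d_\kappa(c)+\epsilon .
$$
For every template $t$ we construct a CNN $N_t$ of size $\lambda^{2+o(1)}$ such that
$$
d_{\kappa+\delta}(x,t)\le N_t(x)\le d_\kappa(x,t)+\epsilon\qquad\text{for all }x\in[0,1]^G.
$$
For $J$ separated deformable templates, these networks yield a classifier that is trained in polynomial time and has excess risk $O(\sqrt{J/n})$, uniformly in $\lambda$. Finally, we show for general cost tables and $\kappa=1$ that neither $\epsilon=0$ nor $\delta=0$ is possible in polynomial time, under standard complexity assumptions.

### 1.3 Discussion of related results

The exact algorithm of Uchida and Sakoe (1998) has a running time exponential in $\lambda$. Polynomial-time variants, such as the pseudo-two-dimensional models compared by Keysers et al. (2007), change the set of admissible warps and come without a guarantee for (1). Korman et al. (2013) obtain an additive guarantee for affine maps. Part models whose constraints form a tree can be matched exactly (Felzenszwalb and Huttenlocher (2005)). The usual schemes for planar problems, following Baker (1994), cut the grid into independent blocks. Here this would allow neighboring blocks to be sent arbitrarily far apart, so the distortion would be unbounded.

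Langer and Schmidt-Hieber (2022) prove risk bounds for CNNs in a deformable template model. Their construction uses one filter for each element of a discretized family of deformations. For the warps in (1), at pixel accuracy, this means exponentially many filters. On the other hand, they allow the separation of the classes to decrease polynomially in $\lambda$, which we do not. Buchanan et al. (2022) replace sampling by unrolled optimization and prove convergence in particular instances. Mallat (2012) and Bietti and Mairal (2019) construct representations that are stable under deformations. Such upper bounds do not imply that images which cannot be aligned are told apart.

Girshick et al. (2015) write part models as CNNs. Revaud et al. (2016) match images by max-pooling along a quadtree in which each part has a position. In our construction each part also carries a short description of its deformed boundary, and this makes a two-sided guarantee possible.

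Our proof uses several known techniques. Dynamic programming over a shifted quadtree with compressed boundary data is due to Arora (1998). Shifts with an odd denominator appear in Chan (1998). The fact that the deviations of a Lipschitz function from affine functions are square summable over the scales goes back to Dorronsoro (1985) and Jones (1990). We use an elementary martingale version of it to reduce the length of the boundary descriptions to $o(\log\lambda)$ bits. From Kohler and Walter (2022, Lemmas 2 and 4) we take the device of rounding each part in absolute coordinates and using differences of rounded positions as filter offsets. One of our hardness proofs goes through a gap version of the monotone grid tiling problem of Marx and Sidiropoulos (2014).

### 1.4 Notation

Floors of vectors are taken coordinatewise, and $\log$ is the natural logarithm. Running times count arithmetic operations and comparisons. For rational inputs, all numbers that occur have polynomial length.

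Distortion is defined in the same way for maps on any nonempty set $E\subseteq\mathbb Z^2$. If $\tau:E\to\mathbb R^2$ has distortion at most $\kappa$, then
$$
\tau_i(p)=p_i+\inf_{p'\in E}\big(\tau_i(p')-p'_i+\kappa\|p-p'\|_1\big)\qquad(i=1,2)
\tag{2}
$$
extends it to $\mathbb Z^2$ with distortion at most $\kappa$ (McShane (1934)).

### 1.5 Outline of the paper

Section 2 describes the statistical model, and Section 3 the networks and the classifier. Section 4 states the results, and Section 5 proves them.

## 2 An elastic template model

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $[0,1]^G\times\{0,1\}$. We write $\eta(x)=\mathbf P\{Y=1\mid X=x\}$, and $f^*=\mathbb 1_{\{\eta>1/2\}}$ for the Bayes classifier. The model has two ingredients. The images fall into a few families whose members are warps of each other, and images that can be aligned have similar class probabilities.

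**Definition 1.**

**a)** The distribution of $(X,Y)$ satisfies an **elastic template model of order $J$, distortion $\kappa$ and radius $r$** if there are measurable sets $\mathcal X_1,\dots,\mathcal X_J$ whose union $\mathcal X$ contains $X$ almost surely, such that $d_\kappa(x,t)\le r$ whenever $x$ and $t$ lie in the same set.

**b)** The model is **$(\epsilon,\delta,\omega)$-stable** if $|\eta(x)-\eta(t)|\le\omega$ for all $x,t\in\mathcal X$ with $d_{\kappa+\delta}(x,t)\le r+\epsilon$.

**Remark 1.** Let $\phi:\mathbb R^2\to[0,1]$ and consider all images $x_p=\phi(A(p))$. Here $A-\mathrm{id}$ is any map that is $\kappa_0$-Lipschitz in the maximum norm, with $\kappa_0<1$, such that $\phi\circ A$ vanishes on $\mathbb Z^2\setminus G$.

Two such images, given by $A$ and $A'$, are aligned by $\tau=A^{-1}\circ A'$. Since $\tau-\mathrm{id}=(A'-\mathrm{id})-(A-\mathrm{id})\circ\tau$, the distortion of $\tau$ is at most $2\kappa_0/(1-\kappa_0)$. Its cost is at most
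$$
\sup\{|\phi(z)-\phi(z')|:\|z-z'\|_\infty\le2\}.
$$
Hence a) covers $J$ unknown templates under all Lipschitz deformations of this size, and $r$ only measures the oscillation across two pixels. If the class is determined by the image, and images of different classes satisfy $d_{\kappa+\delta}>r+\epsilon$, then b) holds with $\omega=0$.

## 3 Convolutional neural network image classifiers

A *channel* is a function $o:\mathbb Z^2\to\mathbb R$ that is constant outside a finite set. The input channel is the image, extended by zero. A *layer* first computes convolutions
$$
\tilde o_j(v)=b_j+\sum_i\sum_{\|z\|_\infty\le\rho}W_{j,i,z}\,o_i(sv+z)
\tag{3}
$$
of the previous channels, with filter radius $\rho$ and stride $s\in\{1,2\}$. It then divides the $\tilde o_j$ into groups and outputs the pointwise maximum of each group. Such layers include the ReLU activation and local max-pooling as special cases.

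The output of the network is minus the maximum over all positions and channels of the last layer. Its *size* is the number of biases plus the number of nonzero weights.

Suppose that a network $N_t$ is given for each $t\in[0,1]^G$. We say that $t$ *accepts* $x$ if $N_t(x)\le r+\epsilon$. For even $n$ we define a classifier $f_n$ in two steps, the first of which is a variant of the condensing rule of Hart (1968).

1. Go through $X_1,\dots,X_{n/2}$ and keep an image as a prototype if no earlier prototype accepts it. Call the prototypes $t_1,t_2,\dots$. Let $B_j$ be the set of images accepted by $t_j$ and by none of $t_1,\dots,t_{j-1}$. Let $B_0$ be the set of images accepted by no prototype.
2. For $j\ge1$, set $f_n=1$ on $B_j$ if $\sum_{i>n/2}(2Y_i-1)\mathbb 1_{B_j}(X_i)>0$. Set $f_n=0$ everywhere else.

Thus $f_n$ runs the networks $N_{t_j}$ in parallel, thresholds their outputs, and combines the results in one threshold unit with weights $\pm2^{-j}$.

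## 4 Main results

For $\kappa>0$ and $\epsilon,\delta\in(0,1]$ we set
$$
K=\lceil\kappa\rceil+1,\qquad
\Lambda=\frac{K\sqrt{l+1}}{\epsilon\,\delta},\qquad
\Gamma=\exp\big(C\,\Lambda\,(\log\Lambda)^{5/2}\big),
$$
where $C$ is a sufficiently large absolute constant. For fixed $\kappa,\epsilon,\delta$ we have $\Lambda=O(\sqrt{\log\lambda})$ and therefore $\Gamma=\lambda^{o(1)}$.

**Theorem 1.** *Let $\kappa>0$ and $\epsilon,\delta\in(0,1]$.*

**a)** *There is a deterministic algorithm which, given a cost table $c$, computes in at most $\Gamma\lambda^4$ operations a warp $\tau$ with*
$$
\operatorname{dis}(\tau)\le\kappa+\delta\qquad\text{and}\qquad c(\tau)\le d_\kappa(c)+\epsilon .
$$

**b)** *For each $t\in[0,1]^G$ there is a network $N_t$ with $l+2$ layers, filter radius at most $C\Lambda^4$ and size at most $\Gamma\lambda^2$ such that*
$$
d_{\kappa+\delta}(x,t)\le N_t(x)\le d_\kappa(x,t)+\epsilon\qquad(x\in[0,1]^G).
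\tag{4}
$$
*Only the biases of the first layer depend on $t$. The network can be constructed and evaluated in at most $\Gamma\lambda^4$ operations.*

**Remark 2.** If distortion is penalized rather than constrained, no excess distortion appears. Fix $\mu>0$ and consider the minimum of $c(\tau)+\mu\operatorname{dis}(\tau)$. Comparison with the identity shows that only distortions up to $1/\mu$ matter. Apply a) with $\delta=\min\{1,\epsilon/\mu\}$ and $\kappa=\delta,2\delta,\dots,\lceil1/(\mu\delta)\rceil\delta$. The best of the resulting warps is optimal up to $3\epsilon$, and the total time is $\lambda^{4+o(1)}$.

**Remark 3.** The proof is unchanged if $p-p'$ is replaced by $R(p-p')$ in the numerator of the distortion, where $R$ is a fixed rotation. Changing the angle by $\delta$ changes this distortion by at most $\delta$. An unknown global rotation can therefore be included at the price of $O(1/\delta)$ parallel networks, independently of the resolution.

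**Theorem 2.** *Assume that the distribution of $(X,Y)$ satisfies an $(\epsilon,\delta,\omega)$-stable elastic template model of order $J$, distortion $\kappa$ and radius $r$. Define $f_n$ as in Section 3, using the networks of Theorem 1. Then*
$$
\mathbf P\{f_n(X)\ne Y\}-\mathbf P\{f^*(X)\ne Y\}\le2\omega+\sqrt{\frac{2J}n}+\frac{2J}n .
$$
*Almost surely, $f_n$ uses at most $J$ networks and is computed in $O(nJ\Gamma\lambda^4)$ operations.*

The last theorem shows that the form of the guarantee in Theorem 1 a) cannot be improved.

**Theorem 3.** *The following holds for cost tables with values in $\{0,1\}$.*

**a)** *It is NP-hard to distinguish $d_1(c)=0$ from $d_{3/2}(c)\ge\lambda^{-2}$.*

**b)** *There is a constant $\epsilon_1>0$ such that, under the exponential time hypothesis, no polynomial-time algorithm distinguishes $d_1(c)=0$ from $d_1(c)\ge\epsilon_1$.*

**Remark 4.** Unless P = NP, part a) excludes $\epsilon=0$, every multiplicative guarantee, and every running time polynomial in $\lambda$ and $1/\epsilon$, even for $\delta=1/2$. Part b) excludes $\delta=0$. Both reductions use general cost tables, and we do not claim them for the special costs $|x_v-t_p|$. The constants in Theorem 1 are far too large for practical use.

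## 5 Proofs

### 5.1 An approximation result

We replace warps by objects whose constraints form a tree. Let $a$ be the smallest positive integer with $2^a\ge2^{14}a\Lambda^2$, and set
$$
m=2^a,\qquad M=\lceil2^{12}a^{3/2}\Lambda\rceil,\qquad \nu=m^2+1,\qquad\gamma=\frac{32a}\delta,\qquad h_k=\max\{1,2^k/m\}.
$$
Then $a=O(\log\Lambda)$, $K\le m=O(a\Lambda^2)$, and
$$
\gamma K\left(\frac{64\sqrt{a(l+1)}}M+\frac{212(l+1)}m\right)\le\frac\epsilon2+\frac\epsilon2=\epsilon .
\tag{5}
$$

Let $\Theta$ be the list of the numbers $\lfloor j\lambda/\nu\rfloor$, $j=0,\dots,\nu-1$, counted with multiplicity. For $\theta\in\Theta^2$, the *dissection with shift $\theta$* is the quadtree with root $\{0,\dots,2\lambda-1\}^2-\theta$. The root contains $G$. The squares of *level* $k$ have side length $2^k$, so single pixels have level $0$ and the root has level $l+1$. We write $z_Q$ for the lower left pixel of a square $Q$, and $\partial Q$ for the set of its pixels that have a neighbor outside $Q$.

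**Definition 2.**

**a)** A function on $\{0,\dots,2^k-1\}$ is **$k$-simple** if it has the form $i\mapsto\beta i+\varphi(i)$ with the following properties. The slope satisfies $\beta\in m^{-1}\mathbb Z$ and $|\beta|\le K$. The function $\varphi$ has values in $(2^k/m)\mathbb Z$ and is a step function with at most $M$ steps, each starting at a multiple of $h_k$.

**b)** A **sketch** of a square $Q$ of level $k$ is a pair $(g,w)$, consisting of a map $g:\partial Q\to\mathbb R^2$ and a tolerance $w\in(2^k/m)\cdot\{1,\dots,7Km\}$. We require that

- both coordinates of $g$ are $k$-simple along the bottom row and along the top row;
- apart from the corners, both coordinates agree with $k$-simple functions along the left column and along the right column;
- $\|g(z)-g(z_Q)\|_\infty\le16K2^k$ for all $z\in\partial Q$.

**c)** Sketches $(g,w)$ of $Q$ and $(g',w')$ of $Q'$ are **compatible** if
$$
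\|g(z)-g'(z')-(z-z')\|_\infty\le\kappa\|z-z'\|_1+w+w'\qquad(z\in\partial Q,\ z'\in\partial Q').
\tag{6}
$$

**d)** A **hierarchical warp** consists of a dissection and a sketch $(g_Q,w_Q)$ of each of its squares, such that the sketches of any square and its four children are pairwise compatible. Its **value** is
$$
\frac1{\lambda^2}\sum_{p\in G}c\big(p,\lfloor g_{\{p\}}(p)\rfloor\big)+\frac\gamma{\lambda^2}\sum_{k=0}^l\ \sum_{Q\text{ of level }k}2^kw_Q .
\tag{7}
$$

The second term of (7) pays for the pixels near the boundaries of the squares, where the tolerances may conceal a large distortion. Let $D(c)$ be the minimal value of a hierarchical warp.

**Lemma 1.** *Every cost table satisfies $d_{\kappa+\delta}(c)\le D(c)\le d_\kappa(c)+\epsilon$.*

Lemma 1 will follow from the next three lemmas. The first turns a hierarchical warp into a warp.

**Lemma 2.** *For every hierarchical warp there is a warp $\tau$ with $\operatorname{dis}(\tau)\le\kappa+\delta$ whose cost is at most (7). It can be computed in $O(\lambda^4)$ operations.*

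**Proof.** For $p\in G$, let $Q_j(p)$ be the square of level $j$ containing $p$. Let $\Delta_j(p)\ge1$ be the $\ell_1$-distance from $p$ to $\mathbb Z^2\setminus Q_j(p)$. Call $p$ *good* if
$$
\sum_{j=0}^l\frac{4\,w_{Q_j(p)}}{\delta\,\Delta_j(p)}\le1 .
\tag{8}
$$

*In the first step* we show that $\tau(p)=g_{\{p\}}(p)$ has distortion at most $\kappa+\delta$ on the good pixels. Let $p\ne p'$ be good, and let $k\le l$ be the largest level with $Q_k(p)\ne Q_k(p')$. These two squares are siblings.

Take a shortest lattice path from $p$ to $p'$. It is monotone in both coordinates, so it meets every square in a subpath. For $j\le k$, let $z_j$ be its last pixel in $Q_j(p)$ and $z'_j$ its first pixel in $Q_j(p')$. These are boundary pixels of the respective squares, and they occur in the order
$$
p=z_0,\ z_1,\ \dots,\ z_k,\ z'_k,\ \dots,\ z'_1,\ z'_0=p' .
$$
We apply (6) to consecutive pairs and add the inequalities. This gives
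$$
\|\tau(p)-\tau(p')-(p-p')\|_\infty\le\kappa\|p-p'\|_1+2\sum_{j=0}^k\big(w_{Q_j(p)}+w_{Q_j(p')}\big).
$$
For $j\le k$, both $\Delta_j(p)$ and $\Delta_j(p')$ are at most $\|p-p'\|_1$. By (8), the last term is therefore at most $\delta\|p-p'\|_1$.

*In the second step* we count the other pixels. If (8) fails, its left side remains at least one when each summand is truncated at one. Consider a square $Q$ of level $k$ and put $b=4w_Q/\delta$, so that $2^k\le mb$. At most $4\cdot2^k$ pixels of $Q$ have a given distance from its complement. The truncated summands belonging to $Q$ thus add up to at most
$$
4\cdot2^k\sum_{i=1}^{2^k}\min\Big\{1,\frac bi\Big\}
\le4\cdot2^k\int_0^{mb}\min\Big\{1,\frac bs\Big\}\,ds
=4\cdot2^k\,b\,(1+\log m)\le\gamma\,2^kw_Q .
$$
Hence the fraction of pixels of $G$ that are not good is at most the second term of (7).

We extend $\tau$ from the good pixels by (2), with $\kappa+\delta$ in place of $\kappa$. If there is no good pixel, we take the identity. Every pixel costs at most one, so the assertion follows. $\square$

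For the converse we fix a map $\tau:\mathbb Z^2\to\mathbb R^2$ of distortion at most $\kappa$. Each coordinate of $\tau$ changes by at most $K$ between neighboring pixels.

Let $u(0),\dots,u(2^k-1)$ be the values of one coordinate along one side of a square $Q$ of level $k$. Let $u(2^k)$ be the value at the next pixel on the same line. With $h=h_k$ we put
$$
\beta_0=\frac{u(2^k)-u(0)}{2^k},\qquad
V=\sum_{j=0}^{2^k/h-1}\big|u((j+1)h)-u(jh)-\beta_0h\big|\le2K2^k .
\tag{9}
$$
Thus $V$ measures how far $u$ is from being affine. Let $V_Q$ be the largest of the eight numbers $V$ obtained from the four sides and the two coordinates.

**Lemma 3.** *Every square $Q$ of level $k$ has a sketch $(g,w)$ with*
$$
\max_{z\in\partial Q}\|g(z)-\tau(z)\|_\infty\le w\le\frac{V_Q}M+\frac{5K2^k}m .
$$
*If $Q=\{p\}$, then in addition $\lfloor g(p)\rfloor=\lfloor\tau(p)\rfloor$.*

**Proof.** Fix a side and a coordinate. For $jh\le i<(j+1)h$ let $\varphi_0(i)=u(jh)-\beta_0jh$. Then $\varphi_0$ has total variation at most $V$, and
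$$
|u(i)-\beta_0i-\varphi_0(i)|\le2K(h-1)\le2K2^k/m .
$$
We scan $\varphi_0$ from left to right. A new step begins whenever its value differs by more than $V/M$ from the value at the start of the current step. Each new step uses up more than $V/M$ of the variation. So there are at most $M$ steps, and they start at multiples of $h$.

On each step, let $\varphi$ be the starting value rounded down to $(2^k/m)\mathbb Z$. Let $\beta$ be $\beta_0$ rounded towards zero to $m^{-1}\mathbb Z$. Then $\beta i+\varphi(i)$ is $k$-simple, and it differs from $u(i)$ by at most
$$
V_Q/M+(2K+2)2^k/m .
$$
These functions define $g$, where the rows determine the values at the corners. Let $w$ be the last bound, rounded up to a multiple of $2^k/m$. Then $w\le V_Q/M+5K2^k/m\le7K2^k$ and
$$
\|g(z)-g(z_Q)\|_\infty\le2K2^k+2w\le16K2^k .
$$
So $(g,w)$ is a sketch. For $k=0$ we have $g(p)=\lfloor m\tau(p)\rfloor/m$, which has the same floor as $\tau(p)$. $\square$

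The trivial bound in (9) would force $M$ to be at least of order $l$, and the number of sketches would not be polynomial in $\lambda$. The next lemma shows that, for a suitable shift, order $\sqrt l$ suffices up to logarithmic factors.

**Lemma 4.** *For some $\theta\in\Theta^2$, the dissection with shift $\theta$ satisfies*
$$
\sum_{k=0}^l\ \sum_{Q\text{ of level }k}2^kV_Q\le K\lambda^2\left(64\sqrt{a(l+1)}+\frac{192(l+1)}m\right).
$$

**Proof.** We bound the average over $\theta$, and we bound $V_Q$ by the sum of its eight terms. By symmetry it suffices to treat one coordinate $u$ of $\tau$ and either the bottom or the top sides, and to obtain one eighth of the asserted bound. We fix $\theta_1$ and average over $\theta_2$.

*In the first step* we consider a single row $y\in\mathbb Z$. Let $I$ be the set of the $2\lambda$ column indices of the root, and let
$$
E_0(i,y)=u(i+1,y)-u(i,y)\qquad(i\in I).
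$$
Let $E_k(\cdot,y)$ be obtained by averaging $E_0(\cdot,y)$ over the consecutive blocks of length $2^k$ in $I$. With $k'=\max\{k-a,0\}$, so that $2^{k'}=h_k$, put
$$
R_k(y)=\sum_{i\in I}|E_{k'}(i,y)-E_k(i,y)| .
$$
This is the sum of the numbers $V$ in (9) over all blocks of length $2^k$ in row $y$.

The differences $E_j-E_{j+1}$ are pairwise orthogonal in $\ell_2(I)$. Their squared norms add up to at most $\|E_0\|_2^2\le2\lambda K^2$. Each of them occurs in $E_{k'}-E_k$ for at most $a$ values of $k$. The Cauchy–Schwarz inequality gives
$$
\sum_{k=0}^lR_k(y)\le\sqrt{2\lambda(l+1)}\,\sqrt{2\lambda aK^2}=2\lambda K\sqrt{a(l+1)} .
\tag{10}
$$
Moreover, $E_j(i,y)$ is a difference of two values of $u$, divided by $2^j$. It changes by at most $2K/2^j$ when $y$ increases by one. Hence
$$
|R_k(y+1)-R_k(y)|\le8K\lambda/h_k\le8K\lambda m/2^k .
\tag{11}
$$

*In the second step* we average over the rows. Fix $k\le l$. Put $b=0$ for bottom sides and $b=2^k-1$ for top sides. The contribution of level $k$ is at most $H(\theta_2\bmod2^k)$, where
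$$
H(s)=2^k\sum_{j:\,-\lambda\le2^kj<2\lambda}R_k(2^kj-s+b)\qquad(s=0,\dots,2^k-1).
$$
By (11), $H$ is Lipschitz with constant $24K\lambda^2m/2^k$. Its mean under the uniform distribution is at most $\sum_{|y|<2\lambda}R_k(y)$.

For $\theta_2=\lfloor j\lambda/\nu\rfloor$ we have
$$
\theta_2\bmod2^k=\lfloor2^ki/\nu\rfloor,\qquad\text{where } i=j2^{l-k}\bmod\nu .
$$
Since $\nu$ is odd, $i$ is uniform on $\{0,\dots,\nu-1\}$ if $j$ is. Let $U$ be uniform on $[0,1)$ and independent of $i$. Then $\lfloor2^k(i+U)/\nu\rfloor$ is uniform on $\{0,\dots,2^k-1\}$. Its expected distance from $\lfloor2^ki/\nu\rfloor$ is at most
$$
\frac1\nu\sum_{i=0}^{\nu-1}\Big(\lfloor2^k(i+1)/\nu\rfloor-\lfloor2^ki/\nu\rfloor\Big)=\frac{2^k}\nu .
$$
Because $\nu>m^2$, the average contribution of level $k$ is at most
$$
\sum_{|y|<2\lambda}R_k(y)+\frac{24K\lambda^2}m .
$$
We sum over $k$ and apply (10). The result is at most $K\lambda^2\big(8\sqrt{a(l+1)}+24(l+1)/m\big)$, as required. $\square$

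**Proof of Lemma 1.** The first inequality follows from Lemma 2.

For the second, take a warp $\tau$ attaining $d_\kappa(c)$ and extend it by (2). Choose the dissection of Lemma 4, and give each square the sketch of Lemma 3. All these sketches approximate the same map $\tau$ within their tolerances, so any two of them satisfy (6).

The first term of (7) equals $c(\tau)$. The squares of one level have total area $4\lambda^2$, so the second term is at most
$$
\gamma K\left(\frac{64\sqrt{a(l+1)}}M+\frac{192(l+1)}{mM}+\frac{20(l+1)}m\right).
$$
By (5), this is at most $\epsilon$. $\square$

### 5.2 Proof of Theorem 1

*In the first step* we count sketches up to translation. Adding a vector of $h_k\mathbb Z^2$ to the maps $g$ sends sketches of level at most $k$ to sketches, and it preserves (6). Call a sketch of level $k$ *normalized* if $g(z_Q)\in[0,h_k)^2$. Every sketch is uniquely of the form $\sigma+h_kv$, with $\sigma$ normalized and $v\in\mathbb Z^2$.

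A normalized sketch is determined by its tolerance and by eight simple functions. Each of these is described by a slope, $M$ starting points and $M$ step values. The relevant step values are bounded by $18K2^k$ in absolute value. Each of these parameters has at most $37Km$ possible values. The number of normalized sketches of a square is therefore at most
$$
S=(37Km)^{16M+9}.
$$

Let $(g,w)$ be a normalized sketch of a square $Q$ of level $k\ge1$, and let $(g',w')$ be a compatible sketch of a child $Q'$. By (6),
$$
\|g'(z_{Q'})\|_\infty\le h_k+K2^k+w+w'\le13K2^k .
$$
So the sketch of the child is $\sigma'+h_{k-1}z$, where $\sigma'$ is normalized and
$$
\|z\|_\infty\le27Km,\qquad h_{k-1}\|z\|_\infty\le14K2^k .
\tag{12}
$$

*In the second step* we derive a recursion for $D(c)$. Fix a dissection, and put $c(p,\cdot)=0$ for $p\notin G$. Let $F_{Q,\sigma}(v)$ be the smallest possible contribution to (7) of $Q$ and its descendants, given that $Q$ carries the sketch $\sigma+h_kv$. Whether a compatible choice for the descendants exists depends neither on $v$ nor on $c$. We discard all $\sigma$ for which there is none.

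Let $w$ be the tolerance of $\sigma$. For a single pixel we have
$$
F_{\{p\},\sigma}(v)=\lambda^{-2}\big(c(p,v)+\gamma w\big).
\tag{13}
$$
For a square $Q$ of level $k\ge1$ with children $Q_1,\dots,Q_4$ we have
$$
F_{Q,\sigma}(v)=\mathbb 1_{\{k\le l\}}\frac{\gamma2^kw}{\lambda^2}+\min_{(\sigma_i,z_i)_{i\le4}}\ \sum_{i=1}^4F_{Q_i,\sigma_i}\Big(\frac{h_k}{h_{k-1}}\,v+z_i\Big).
\tag{14}
$$
The minimum runs over all choices for which $\sigma$ and the four sketches $\sigma_i+h_{k-1}z_i$ are pairwise compatible. This index set depends neither on $v$ nor on $c$. By (12), it has at most $S^4(55Km)^8$ elements. Finally, $D(c)$ is the minimum of $F_{Q,\sigma}(v)$ over the roots $Q$ of all dissections and over all $\sigma$ and $v$.

There are $\nu^2$ dissections, each with fewer than $6\lambda^2$ squares. So the total number of expressions in (13) and under the minima in (14) is at most
$$
6\lambda^2\nu^2S^5(55Km)^8=\lambda^2\exp\big(O(Ma)\big)=\lambda^2\exp\big(O(\Lambda(\log\Lambda)^{5/2})\big).
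\tag{15}
$$

*In the third step* we prove a). By (12) and induction, $F_{Q,\sigma}(v)$ depends only on entries $c(p,v')$ with
$$
\|v'-h_kv\|_\infty\le28K2^k\le56K\lambda .
$$
It is therefore constant for $\|v\|_\infty>57K\lambda$, and only $O(K^2\lambda^2)$ positions have to be evaluated. The index sets in (14) are found by enumeration, where one test of (6) takes $O(M\lambda^2)$ operations.

By (15), we can compute $D(c)$ and a minimizing hierarchical warp within the stated time. Lemma 2 converts the latter into a warp, and Lemma 1 bounds its cost.

*In the fourth step* we prove b). Let $c(p,v)=|x_v-t_p|$. For $p\in G$, the right side of (13) is the maximum of the two affine functions
$$
\lambda^{-2}\big(\pm(x_v-t_p)+\gamma w\big).
$$
For $p\notin G$ it is constant. So the first layer computes all channels $F_{\{p\},\sigma}$, and $t$ enters only through its biases.

Layer $k+1$ computes the channels $-F_{Q,\sigma}$ for all squares of level $k$ in all dissections. By (14), each of them is the maximum of a group of convolutions (3). These have stride $h_k/h_{k-1}\in\{1,2\}$, radius $27Km\le C\Lambda^4$ and four nonzero weights. The weights equal $-1$ for $k=1$ and $+1$ for $k>1$.

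After $l+2$ layers the output of the network is $D(c)$. Now (15) bounds the size, and Lemma 1 gives (4). $\square$

### 5.3 Proof of Theorem 2

We may assume that all images lie in $\mathcal X$. By the upper bound in (4), a prototype in $\mathcal X_j$ accepts all of $\mathcal X_j$. Hence there are at most $J$ prototypes, which gives the running time.

Run the selection rule on $X_1,\dots,X_{n/2+1}$, and let $\pi_i$ be the probability that $X_i$ is kept. The set of accepted images only grows, so $\pi_i$ is nonincreasing. Since $\sum_i\pi_i\le J$, we obtain
$$
\mathbf P\{X\in B_0\}=\pi_{n/2+1}\le2J/n .
$$

Now condition on the first half of the sample. Let $\bar f=f^*(t_j)$ on $B_j$ for $j\ge1$, and $\bar f=0$ on $B_0$. For $x\in B_j\cap\mathcal X$, the lower bound in (4) gives $d_{\kappa+\delta}(x,t_j)\le r+\epsilon$. By stability, $\bar f(x)\ne f^*(x)$ then implies $|2\eta(x)-1|\le2\omega$. So the excess risk of $\bar f$ satisfies
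$$
\mathbf E\big\{|2\eta(X)-1|\,\mathbb 1_{\{\bar f(X)\ne f^*(X)\}}\big\}\le2\omega+\mathbf P_X(B_0).
$$

Let $\mu_j=\mathbf E\{(2Y-1)\mathbb 1_{B_j}(X)\}$, and let $\hat\mu_j$ be its empirical version on the second half of the sample. On $B_j$, the classifier $f_n$ either takes an optimal constant value or loses $|\mu_j|\le|\hat\mu_j-\mu_j|$ against it. In expectation, the risk of $f_n$ therefore exceeds that of $\bar f$ by at most
$$
\sum_{j\ge1}\mathbf E|\hat\mu_j-\mu_j|\le\sum_{j\ge1}\sqrt{\frac{2\mathbf P_X(B_j)}n}\le\sqrt{\frac{2J}n}.
$$
Averaging over the first half of the sample yields the assertion. $\square$

### 5.4 Proof of Theorem 3

We use the following published results.

- Satisfiability is NP-hard for formulas with a planar variable–clause graph in which every clause has at most three literals and every variable occurs in at most three clauses (Dahlhaus et al. (1994)).
- A planar graph of maximal degree four can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths (Valiant (1981), Tamassia and Tollis (1989)).
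- A *free game* consists of sets $\Pi_{ij}\subseteq\{0,\dots,A\}^2$ for $0\le i,j<k$. Its value is the largest fraction of pairs $(i,j)$ with $(\alpha_i,\beta_j)\in\Pi_{ij}$, over all choices of $\alpha_i,\beta_j$. For some constant $\epsilon_0>0$, no polynomial-time algorithm distinguishes value $1$ from value at most $1-\epsilon_0$, unless the exponential time hypothesis fails (Aaronson, Impagliazzo and Moshkovitz (2014)).

**Proof of a).** *In the first step* we reduce to list coloring. Draw the variable–clause graph on the grid and scale the drawing by five. We obtain an induced subgraph of $\mathbb N_0^2$ in which every edge has become a path with at least four inner vertices.

There are three colors. Each variable gets a list of two colors, one per truth value. Each clause gets a list with one color per literal.

Consider a path from a variable to a clause, with inner vertices $1,\dots,L$. Let $\chi_0$ be the color of the variable that makes the literal false, and let $\chi_L$ be the color of that literal at the clause. Since $L\ge4$, we can choose $\chi_1,\dots,\chi_{L-1}$ so that consecutive colors differ and $\chi_2\ne\chi_0$. Vertex $i$ gets the list $\{\chi_{i-1},\chi_i\}$. There are three cases.

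- If the variable has color $\chi_0$, every vertex $i$ is forced to take $\chi_i$. This is proper exactly if the clause avoids $\chi_L$.
- If the variable avoids $\chi_0$ and the clause has color $\chi_L$, we give every vertex $i$ the color $\chi_{i-1}$.
- If both ends avoid these colors, we use $\chi_0,\chi_2,\chi_3,\dots,\chi_L$.

So the path only forbids the clause to select a false literal. A proper list coloring exists if and only if the formula is satisfiable.

*In the second step* we identify the colors with the vectors $(1,0)$, $(0,1)$ and $(-1,0)$. A vertex $z$ is represented by the pixel $p=2z+(2,2)$. We put $c(p,v)=0$ if
$$
v-p=2(-1)^{z_1+z_2}\chi\quad\text{for some $\chi$ in the list of $z$},
$$
and $c(p,v)=1$ otherwise. All other pixels have cost zero. We choose $\lambda$ of polynomial size so that $G$ contains all these pixels and their targets of cost zero.

A proper coloring defines displacements that differ by at most $2$ for adjacent vertices and by at most $4$ otherwise. The corresponding pixels have distance $2$ and at least $4$, respectively. By (2), $d_1(c)=0$.

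Conversely, a warp of cost zero defines a coloring from the lists. If two adjacent vertices had the same color, their rounded displacements would differ by $4$. The unrounded displacements would then differ by more than $3$, so the distortion would exceed $3/2$. For an unsatisfiable formula we therefore have $d_{3/2}(c)\ge\lambda^{-2}$. $\square$

**Proof of b).** *In the first step* we encode a free game in an array of cells $(x,y)\in\{0,\dots,6k-1\}^2$. An assignment of pairs $(\xi,\zeta)\in\mathbb Z^2$ to the cells is *monotone* if $\xi$ is nondecreasing in $x$ and $\zeta$ is nondecreasing in $y$. Some cells have a list, and such a cell is *violated* if its pair is not in the list.

For $0\le i,j<k$ put $x_j=2k+2j$, $y_i=2k+2i$ and
$$
P_i=\{(\xi,Ai+\xi):0\le\xi\le A\},\qquad P'_i=\{(\xi,Ai+A-\xi):0\le\xi\le A\}.
$$
The lists are as follows.

- For $x<2k$, the cells $(x,y_i)$ and $(x,y_i+1)$ have the lists $P'_i$ and $P_i$, respectively.
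- For $x\ge4k$, they have the lists $P_i$ and $P'_i$.
- The cells $(x_j,y)$ and $(x_j+1,y)$ with $y<2k$ or $y\ge4k$ get lists by the same rules, with the two coordinates interchanged.
- The cell $(x_j,y_i)$ has the list $\Pi_{ij}$.

Suppose that $(\alpha_i,\beta_j)\in\Pi_{ij}$ for all $i,j$. Put $\xi=\alpha_i$ on row $y_i$ and $\xi=A-\alpha_i$ on row $y_i+1$. In both rows, put $\zeta=Ai+A-\alpha_i$ for $x<2k$ and $\zeta=Ai+\alpha_i$ for $x\ge4k$. Complete these outer columns by $\zeta=0$ for $y<2k$ and $\zeta=Ak$ for $y\ge4k$. Define the remaining values symmetrically from the $\beta_j$. This assignment is monotone, has values in $\{0,\dots,Ak\}^2$ and violates no cell.

Conversely, take any monotone assignment. Call $i$ *intact* if there are $x<2k$ and $x'\ge4k$ such that none of the four cells in the columns $x,x'$ and the rows $y_i,y_i+1$ is violated. In this case the monotonicity of $\zeta$ gives
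$$
\xi(x,y_i)+\xi(x,y_i+1)\ \ge\ A\ \ge\ \xi(x',y_i)+\xi(x',y_i+1).
$$
Since $\xi$ is nondecreasing along both rows, it has a constant value $\alpha_i\in\{0,\dots,A\}$ on row $y_i$ between $x$ and $x'$.

If $i$ is not intact, its two rows contain at least $2k$ violated cells in the outer columns, and we choose $\alpha_i$ arbitrarily. We define the $\beta_j$ in the same way. A pair $(i,j)$ can be lost only if $i$ or $j$ is not intact, or if $(x_j,y_i)$ is violated. Each index occurs in $k$ pairs, so the number of lost pairs is at most the number of violated cells. If the game has value at most $1-\epsilon_0$, every monotone assignment thus violates at least $\epsilon_0k^2$ cells.

*In the second step* we define the cost table. Let $s=Ak$, and let $\lambda$ be the smallest power of two with $\lambda\ge12ks$. Represent the cell $(x,y)$ by the block of pixels
$$
2s\cdot(x,y)+\{0,\dots,s-1\}^2 .
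$$
Put $c(p,v)=1$ if $p$ belongs to a cell that has a list and $v$ is not in this list. Otherwise put $c(p,v)=0$. All lists are subsets of $G$, so $c$ is a cost table.

If the game has value $1$, let $\tau$ be equal on each block to the pair $(\xi,\zeta)$ constructed above. Consider two pixels $p,p'$ in different blocks, and write $\Delta\xi=\tau_1(p)-\tau_1(p')$.

- If the blocks are in the same row of the array and $p_1>p'_1$, then $0\le\Delta\xi\le s\le p_1-p'_1$.
- If they are in different rows, then $|\Delta\xi|\le s\le|p_2-p'_2|$.

In both cases, and trivially within one block, $|\Delta\xi-(p_1-p'_1)|\le\|p-p'\|_1$. The second coordinate is symmetric. By (2), $d_1(c)=0$.

If the game has value at most $1-\epsilon_0$, let $\tau$ be any warp with $\operatorname{dis}(\tau)\le1$. Then $\tau_1$ is nondecreasing along rows and $\tau_2$ along columns. For each $o\in\{0,\dots,s-1\}^2$, the assignment
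$$
(x,y)\mapsto\lfloor\tau(2s\cdot(x,y)+o)\rfloor
$$
is therefore monotone. Summing the violations over $o$ and using $\lambda\le24ks$, we get
$$
c(\tau)\ge\frac{\epsilon_0k^2s^2}{\lambda^2}\ge\frac{\epsilon_0}{576}.
$$
The reduction takes polynomial time, so b) holds with $\epsilon_1=\epsilon_0/576$. $\square$
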